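# How many (in)dependence models can one causal relation require?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many experiments may have to be combined to establish a single causal relation. The setting is that of Claassen and Heskes: an acyclic causal system is observed in contexts that differ only in their hidden common causes, there is no selection bias, and each experiment yields an exact, faithful (in)dependence model. If all experiments observe the same n variables, the largest family of models that entails a causal relation, while no proper subfamily does, has size (n!)^{1−o(1)}. If the observed sets may differ, the size is 2^{(1/4+o(1))n²}, and this is reached with experiments that each miss at most one variable. Both bounds are sharp in the leading term of the exponent. As a result, a sound method that collects statements from one model at a time needs a nearly factorial list of possible statements to be complete.

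## 1 Introduction

Experiments on one causal system can show different dependencies because their circumstances differ. Claassen and Heskes (2010a,b) model this by placing an invariant system in varying external contexts. They show that a causal relation can be assembled from two pieces: a strict conditional independence offers two candidates, and a conditional dependence, possibly from another experiment, removes one. Their algorithm collects such findings in a table of O(n²) statements, so each conclusion rests on O(n²) models at most.

Related rules recover all invariant edge marks of a single model (Claassen and Heskes, 2011), and underlie ancestral causal inference (Magliacane et al., 2016). For multiple models, Triantafillou and Tsamardinos (2015) describe the method as sound but not complete. This leaves open how far it is from completeness, and whether a moderately larger table could close the gap.

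The closest lower bounds we know concern other quantities. Eberhardt et al. (2005) show that about log₂ n well-chosen intervention experiments are sufficient, and sometimes necessary, when there is no confounding. Franquesa Monés et al. (2026) show that verifying one DAG model can take exponentially many independence tests. Wang and Zhou (2026) prove that completing one model with background knowledge is NP-hard when there are latent variables. None of these bounds the number of models that may have to take part in one inference.

We determine the worst-case growth of this number, in section 5 for a common set of variables and in section 6 for overlapping sets. In both cases it eventually exceeds the number of all conceivable independence statements on n variables, which is at most 4ⁿ. The reason is that dependencies created by a context compete for the same nodes of the system (section 4). Section 7 derives the consequences for inference methods, which need no complexity assumption.

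## 2 Graphical model preliminaries

A *mixed graph* G = (D,B) consists of a DAG D and a set B of bidirected edges. A pair of nodes may carry both kinds of edge. Ancestry refers to D, and each node is its own ancestor. We write X ⇒ Y if X is a proper ancestor of Y, and [q] for {1,…,q}.

The *model* of G is the set of d-separations among its nodes when each bidirected edge is read as a hidden common parent. Two nodes are *inseparable* if no set separates them. A *collider path* has only colliders in its interior, so a single edge qualifies. It is *inducing* if each interior node is an ancestor of an endpoint.

We use four standard facts.

**(F1)** Two nodes are inseparable iff an inducing path joins them. The model is determined by the inseparable pairs and the ancestor relation (Richardson and Spirtes, 2002).

**(F2)** Let A be the set of ancestors of P ∪ Q ∪ Z. Join two nodes of A if a collider path within A connects them. Then P ⊥ Q | Z holds in G iff Z separates P from Q in this undirected graph (Richardson, 2003).

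**(F3)** Latent projection onto a subset of the nodes preserves their separations and ancestor relations (Verma, 1993). It has u → v if a directed path from u to v has only omitted nodes in its interior. It has u ↔ v if a collider-free path with such an interior has arrowheads at both ends.

**(F4)** Suppose a set of nodes induces a complete DAG, has no outside parents and meets no bidirected edge. Then reordering it preserves the model, since the skeleton and v-structures are unchanged (Verma and Pearl, 1990).

## 3 Modeling the experiments

### 3.1 Systems and contexts

Following Claassen and Heskes (2010a), a system is a causal DAG and a context adds independent hidden root causes to it. The causal Markov and faithfulness conditions hold in each experiment, and its independencies are known exactly.

Let V be the n variables of interest. Projecting an experiment onto V gives a mixed graph (D,B) in which D does not depend on the context. Conversely, every B is produced by some context. For questions about causal relations within V, we may therefore take a *system* to be a DAG D on V and a *context* to be any set B of bidirected edges.

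A system D *explains* a model I on O ⊆ V if, for some B, the model of (D,B) restricted to O equals I.

### 3.2 Minimal evidence

**Definition 1.** A family of models *entails* X ⇒ Y if some system explains all its members and every such system has X ⇒ Y. The family is *minimal* if no proper subfamily entails X ⇒ Y.

Let h(n) be the largest size of a minimal family whose members all observe V. Let h\*(n) be the largest size when they may observe arbitrary subsets of V.

Each member I of a minimal family has a *witness*: a system without X ⇒ Y that explains all the other members. It cannot explain I, so different members have different witnesses. Conversely, if a family entails X ⇒ Y and N of its members have witnesses, then every minimal entailing subfamily contains those N members.

## 4 Contextual dependence in causal systems

**Example 1.** Let I₀ be the model of the tree with arrows Y → X → T, T → A and T → A′. Let I₁ be the model obtained by adding X → A and X → A′. Neither has a v-structure, so the elimination step of Claassen and Heskes never applies. Yet together they entail X ⇒ Y.

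Indeed, I₀ confines the system to the edges of the tree. Without X ⇒ Y, its strict independencies force X → T, T → A and T → A′. In the second experiment, A can become inseparable from X only by being confounded with an ancestor. Confounding it with X or Y would make it inseparable from Y, so A ↔ T. Likewise A′ ↔ T. But then A and A′ are inseparable, contrary to I₁. With X → Y instead, the context {A ↔ X, A′ ↔ T} produces I₁.

In this example A and A′ compete for T. We now make that idea general.

**Definition 2.** A node w *holds* v if v = w, or if a bidirected path consisting of ancestors of w joins v to w.

The held nodes form the district of w among its ancestors, in the sense of Richardson (2003). The next lemma restates familiar properties of districts.

**Lemma 1.** (a) A proper ancestor u of w is inseparable from w iff w holds u or a child of u. (b) Two nodes that hold a common node are inseparable.

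*Proof.* An inducing path from u to w consists of ancestors of w, so by acyclicity it has an arrowhead at w. Hence it is bidirected, except that its first edge may be an arrow out of u. Conversely, every such path among the ancestors of w is inducing. This gives (a). In (b), a bidirected path among the ancestors of the two nodes joins them, and it is inducing. ∎

To construct models we specify which extra dependencies the context must supply.

**Definition 3.** A *plan* for D consists of a set of nodes called *clients*, a set of proper ancestors *requested* by each client, and a set H of bidirected edges between clients. No component of H may contain a node together with one of its proper ancestors. Two clients are *friends* if H joins them and *rivals* otherwise.

The *graph of the plan* is (D′,H), where D′ adds to D an arrow u → w whenever w requests u. Its model is the *model of the plan*.

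An *allocation* gives each client w a set L(w) of non-client ancestors such that:

- **(A1)** rivals get disjoint sets;
- **(A2)** every node of L(w) ∪ pa(L(w)) is a parent of w or is requested by w;
- **(A3)** every node requested by w lies in pa(w) ∪ L(w) ∪ pa(L(w)).

Parents here are taken in D.

**Lemma 2.** In the model of a plan, the inseparable pairs are exactly the arrows of D, the requests and the pairs of friends. If an allocation exists, then D explains this model.

*Proof.* Take sets L(w) satisfying (A1), and let B consist of H and the edges w ↔ v for v ∈ L(w). Consider an inducing path of (D,B) with a nonempty interior. It is not of the form u → v ← u′, since v would then be an ancestor of its own parent. So its interior lies in a nontrivial component U of B.

Every node of U is an ancestor of a client in U. The endpoints lie in U or have a child there, so each interior node is a proper ancestor of a client in U. By (A1), the clients in U belong to one component of H. Thus no interior node is a client.

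As B has no edge between non-clients, the path is w ↔ v ↔ w′ for friends w and w′, or u → v ↔ w with v ∈ L(w). All such paths are inducing. The inseparable pairs are therefore the arrows of D, the friends, and the pairs {u,w} with u ∈ L(w) ∪ pa(L(w)).

Applying this to D′ with all L(w) empty proves the first claim. The second follows from (A2), (A3) and (F1), because D and D′ have the same ancestor relation. ∎

For a model I, let E(I) be the set of arrows that occur in some mixed graph with model I. The next lemma is related to the mark changes of Zhang and Spirtes (2005), and to the greatest elements that Mogensen and Hansen (2020) found for local independence graphs.

**Lemma 3.** If (D,B) has model I and D′ is a DAG with D ⊆ D′ ⊆ E(I), then (D′,B) has model I.

*Proof.* It suffices to add one arrow x → y. Call the graphs before and after G and G⁺. Every separation of G⁺ holds in G.

Conversely, let P ⊥ Q | Z hold in I, and enlarge P and Q as far as this statement allows. Then A = P ∪ Q ∪ Z is closed under ancestors in *every* graph with model I. Otherwise (F2) would let us add the remaining ancestors: to P if they are reachable from P while avoiding Z, and to Q if not. Since x → y occurs in one such graph, A is also closed under ancestors in G⁺.

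By (F2), it remains to exclude a collider path of G⁺ within A between P and Q. Such a path must use x → y, so x is an endpoint. The nodes x and y are inseparable in I, so G has an inducing path between them, and it lies within A. That path has an arrowhead at y, as otherwise y ⇒ x and G⁺ would be cyclic. Substitute it for x → y and cut out repetitions. This gives a collider path of G within A between P and Q, a contradiction. ∎

Finally, we need a way to fix the direction of most arrows. Call a mixed graph *layered* if its nodes have levels 0,…,L such that:

- each arrow increases the level or stays within level 0;
- level 0 contains *markers* M₁,…,M_L, where M_ℓ is a root without bidirected edges whose children are exactly the nodes of level at least ℓ;
- each node of positive level has an ancestor at level 0 that is not a marker.

**Lemma 4.** No system that explains the model of a layered graph has an arrow from a higher level to a lower one.

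*Proof.* If u → v, then every third node that is marginally dependent on u is marginally dependent on v. Suppose u has level ℓ and v has a lower level. If v ≠ M_ℓ, then M_ℓ violates this condition. If v = M_ℓ, a non-marker ancestor of u at level 0 violates it. ∎

In the constructions below, the markers and their arrows are always present but not listed. They never violate (A2), because a marker that is a parent of an allocated node is also a parent of its client.

## 5 Multiple models over the same variables

**Theorem 1.** For n ≥ 2, h(n) ≤ n!/2 + n(n−1).

*Proof.* Take a minimal family entailing X ⇒ Y, and let E be the intersection of its sets E(I). Set aside at most n(n−1) members whose sets already intersect in E.

The witness of any other member I is contained in E. It lacks X ⇒ Y, so it has a topological order σ with Y before X. Let E_σ consist of all arrows of E that point forward in σ. By Lemma 3, E_σ is also a witness for I. Hence σ determines I, and there are only n!/2 such orders. ∎

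This proof lets each experiment rule out a single causal order. We show that essentially this can happen.

**Theorem 2.** Let q ≥ 1 and m ≥ 2. If n ≥ q²m + 5qm + 7, then h(n) ≥ (m!)^{q²}. Consequently

  ln h(n) ≥ n ln n − 2n ln ln n − O(n),

and h(n) = (n!)^{1−o(1)}.

*Proof.* We build q² cliques. For each way π of ordering them, we build a model that says "either X ⇒ Y, or the cliques are not ordered as in π".

*The systems.* Level 0 contains X, Y and the sets K_ij = {k_ij^x : x ∈ [m]} for i,j ∈ [q]. Write K for their union. We use indices α = (j,x) and β = (i,y), both ranging over [q] × [m]. Together, α and β name the nodes k_ij^x and k_ij^y of one clique. Put

  N_β = {k_ij^x : j ∈ [q], x ≠ y}.

Level 1 consists of *tokens*, and level 2 of clients:

| Level | Node | Parents |
|---|---|---|
| 1 | a_α | X, and k_ij^x for all i |
| 1 | b_β | X, N_β |
| 1 | τ | X |
| 2 | S | all a_α, K |
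| 2 | S′ | all b_β, K |
| 2 | z_α | a_α, τ, K |
| 2 | z′_β | b_β, τ, K |
| 2 | w_β | X, b_β, all a_(j,x) with x ≠ y, all K_i′j with i′ ≠ i |

With the two markers this makes q²m + 5qm + 7 nodes. Any further nodes are isolated, at level 0.

Let σ assign a linear order to each K_ij, and turn each K_ij into the complete DAG with that order. Adding X → Y gives the system D⁺_σ. Adding Y → X instead gives D⁻_σ.

*The models.* By (F4), all these systems have the same model I₀ in the empty context.

For an assignment π of orders, call (α,β) an *inversion* if π puts k_ij^y strictly before k_ij^x. Define a plan in which w_β requests N_β and every other client requests X. The rival pairs are:

- S with every z_α and every w_β;
- S′ with every z′_β and every w_β;
- z_α with z′_β, whenever (α,β) is not an inversion.

All other clients are friends. By (F4), the model I_π of this plan depends on neither σ nor the sign.

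*(i) Every D⁺_σ explains every I_π.* Allocate X to S and S′, a_α to z_α, and b_β to z′_β and w_β. Since X has no parents, this is an allocation, and Lemma 2 applies.

*(ii) If σ ≠ π, then D⁻_σ explains I_π.* Choose an inversion (α,β) for which σ puts k_ij^x before k_ij^y. Allocate a_α to S, b_β to S′, and τ to the friends z_α and z′_β. Give w_β the node k_ij^x and all its parents a_α′ with α′ ≠ α. Treat the remaining clients as in (i).

Rivals share nothing. The tokens given to w_β have all of N_β except k_ij^x among their parents, so (A3) holds. The parents of k_ij^x lie in K_ij and do not include k_ij^y, so they belong to N_β. Thus (A2) holds too.

*(iii) D⁻_π does not explain I_π.* Suppose it does in some context. We apply Lemma 1 throughout.

No client holds X, because Y → X and Y is separable from every client. So each client that requests X holds one of its token parents. Say S holds a_α and S′ holds b_β. Their respective rivals z_α and z′_β must then both hold τ. Hence these two are friends, and (α,β) is an inversion.

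Now w_β requests k_ij^x, so it holds that node or one of its children. The children that are ancestors of w_β are a_α, b_β and the later nodes of K_ij. The first two are held by rivals. Therefore w_β holds k_ij^x or a later node of K_ij. Each of these is a child of k_ij^y, which is thus inseparable from w_β. This contradicts Lemma 2.

*Conclusion.* Take the family consisting of I₀ and all I_π. By (i), some system explains it. Suppose D explains it and lacks X ⇒ Y. By I₀ and Lemma 4, D ⊆ D⁻_π for some π. All arrows of D⁻_π occur in a graph of the plan for I_π. So D⁻_π explains I_π by Lemma 3, contradicting (iii).

The family therefore entails X ⇒ Y. By (ii), D⁻_π is a witness for I_π, which gives h(n) ≥ (m!)^{q²}.

For large n, take q = ⌈ln n⌉ and m = ⌊(n−7)/(q²+5q)⌋. Then q²m = n − O(n/ln n) and ln m = ln n − 2 ln ln n − O(1). The estimate follows from ln m! ≥ m(ln m − 1), and Theorem 1 supplies the upper bound. ∎

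## 6 Multiple models over overlapping variables

When an experiment misses a variable, the arrows out of it create bidirected edges that no context can remove. Lemma 3 does not cover such arrows, and the growth rate changes.

### 6.1 Upper bound

**Theorem 3.** log₂ h\*(n) ≤ n²/4 + O(n log n).

*Proof.* Put b = n(n−1)/2. In a minimal family, consider the N members that observe a given set O. Let t be the number of pairs that are separable in at least one of them.

One system explains them all, so by (F1) each is determined by its separable pairs. Hence N ≤ 2^t.

Set aside at most t members that between them separate all t pairs. The witnesses of the others are distinct DAGs with no arrow on those pairs. Hence N − t ≤ n!·2^{b−t}.

Multiplying gives N(N−t) ≤ n!·2^b, so N ≤ b + (n!·2^b)^{1/2}. Now sum over the 2ⁿ sets O. ∎

To attain this bound, about half of all pairs must record information about the system and the other half information about the experiment. We use two large sets C and R. The system chooses arrows from C to R, and the experiment chooses friendships within C and within R. A small control structure compares the two choices.

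### 6.2 The systems

Let q ≥ 2 be even and Λ = [q]². The two *sides* are C = {c_x : x ∈ Λ} and R = {r_x : x ∈ Λ}. The member with index x = (x₁,x₂) lies in *row* x₁ and *column* x₂ of its side.

Let Ω = {(x,y) ∈ Λ² : x₁ ≠ y₁}. For (x,y) ∈ Ω, put Γ(x,y) = C if x₁ < y₁ and Γ(x,y) = R otherwise. Sending (x,y) to the members x and y of Γ(x,y) is a bijection from Ω to the unordered pairs that lie on one side and in different rows.

*Tokens.* For each side Γ there is a root s_Γ and a set T_Γ = {a₁^Γ,…,a_q^Γ, e^Γ, f^Γ}. Each of these tokens is a child of s_Γ and a parent of all of Γ.

There is also a set T = {e} ∪ {g_i, u_i, v_i : i ∈ [q]} of tokens that are parents of all of R. The tokens e and g_i are children of all of C. The token u_i is a child of row i of C, and v_i is a child of column i of C.

*Control.* A *ban* is a pair (t,A), meant to stop the members of A from holding token t. The *permanent* bans are (a_i^Γ, Γ minus row i) and (g_i, R minus row i), for all i and Γ. For each side Γ and each i ∈ [q], four Boolean *switches* trigger further bans:

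| Switch | Bans triggered |
|---|---|
| [Γ,1,i] | (u_i, R), (a_i^Γ, Γ), (f^Γ, row i of Γ) |
| [Γ,2,i] | (v_i, R), (e^Γ, column i of Γ) |
| [Γ,3,i] | (g_i, R), (a_i^Γ, Γ), (e^Γ, row i of Γ) |
| [Γ,4,i] | (e, column i of R), (f^Γ, column i of Γ) |

Treat each of these bans as a Boolean variable too, and form the following clauses:

1. the disjunction of all [Γ,1,i];
2. ¬[Γ,1,i] ∨ ⋁_j [Γ,k,j], for each Γ, i and k ∈ {2,4};
3. ¬[C,1,i] ∨ ⋁_{j>i} [C,3,j] and ¬[R,1,i] ∨ ⋁_{j<i} [R,3,j], for each i;
4. ¬λ ∨ b, for each switch λ and each ban b that it triggers;
5. b, for each permanent ban b.

Add a *literal token* for each switch, each negated switch and each ban. Add a *clause node* for each clause, whose parents are the tokens of its literals. Each switch gets a *keeper* whose parents are its two literal tokens. Each ban (t,A) gets a keeper whose parents are its literal token, t, and all parents of t other than X.

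The node X is a parent of every token and of all of C and R.

*Probes.* Put d = q/2 + 1. Add nodes s, S and μ_k, z_k for k ∈ [d], none of which counts as a token. The node s is a child of Y and a parent of e, of every μ_k and of all of R. Each μ_k is a parent of S and z_k. Every token in T is a parent of every z_k.

The levels are:

| Level | Nodes |
|---|---|
| 0 | X, Y, s_C, s_R, markers |
| 1 | s |
| 2 | T_C |
| 3 | C |
| 4 | all other tokens, the μ_k |
| 5 | R, keepers, clause nodes, S, the z_k |

For θ ⊆ Λ², add the arrows c_x → r_y with (x,y) ∈ θ. Adding X → Y gives D⁺_θ, and adding Y → X gives D⁻_θ. These systems are layered and have 2q² + O(q) nodes. Their ancestor relations do not depend on θ.

### 6.3 The models

*Base models* fix the shape of the system. For r ∈ R, take the plan whose clients are R, each requesting all of C, and in which the friends are the pairs not containing r.

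**Lemma 5.** Every D^±_θ explains the base models. Conversely, suppose D explains them all and lacks X ⇒ Y. Then D ⊆ D⁻_θ, where θ records the arrows of D from C to R. Moreover, D contains c → e for every c ∈ C.

*Proof.* For the first claim, allocate g₁ to r and e to the other clients.

The pairs that are inseparable in all base models are the adjacent pairs of D⁻_{Λ²}. Together with Lemma 4, this gives the inclusion.

Finally, a token t ∈ T_C is separable from e in a base model. Every separating set contains c, because of the path t → c → e. Each member of a minimal separating set is an ancestor of one of the two separated nodes (Claassen and Heskes, 2010a, Theorem 1). In D, the levels leave only the possibility c → e. ∎

*Main models* demand an arrow. For ψ ⊆ Ω, take as clients C, R, the keepers and the clause nodes. Members of Γ request s_Γ, and members of R also request all of C. Keepers and clause nodes request X. The friends are:

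- any two members in the same row of the same side;
- the members x and y of Γ(x,y), for (x,y) ∈ ψ;
- the keeper of a ban (t,A) with A ⊆ Γ, paired with any member of Γ∖A or with any other keeper of a ban on that side;
- any two clause nodes.

This is a plan, because the keepers of bans on C are not descendants of C. Its model I_ψ does not depend on θ, nor, by (F4), on the sign.

**Lemma 6.** Every D⁺_θ explains I_ψ. The system D⁻_θ explains I_ψ iff θ ∩ ψ ≠ ∅.

*Proof.* A truth assignment gives an allocation for the control nodes as follows. The keeper of a switch gets the token of its false literal. The keeper of a ban (t,A) gets t if the ban is true, and its literal token otherwise. Each satisfied clause gets the token of a true literal. By default, members in row i of Γ get a_i^Γ, and members in row i of R also get g_i.

For D⁺_θ, make only the permanent bans true and use the defaults. Clause 1 is the only unsatisfied clause, and its node gets X. This is an allocation.

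For D⁻_θ, suppose (x,y) ∈ θ ∩ ψ, and put Γ = Γ(x,y). Make true exactly the switches

  [Γ,1,x₁], [Γ,2,x₂], [Γ,3,y₁], [Γ,4,y₂],  (∗)

the bans they trigger, and the permanent bans. All clauses are satisfied. Change the defaults as follows.

- The members x and y of Γ get s_Γ in place of their a-tokens.
- The rest of row x₁ of Γ gets e^Γ, and the rest of row y₁ gets f^Γ, in place of their a-tokens.
- In place of g_{y₁}, the node r_y gets all u_i with i ≠ x₁ and all v_j with j ≠ x₂. The rest of its row gets e.

No member gets a token from which a true ban excludes it. Members that share a token lie in one row, and the two that share s_Γ are friends. So (A1) holds. The tokens of r_y have all of C except c_x among their parents, and c_x → r_y is present. So (A3) holds. Condition (A2) can be read off the parent lists.

Conversely, suppose D⁻_θ produces I_ψ in some context, and apply Lemmas 1 and 2. A keeper or clause node cannot hold X, since it is separable from Y. So it holds a child of X. This child is an ancestor inseparable from it, and hence one of its parents. The child is not in C, since a keeper with parents in C is separable from T_C. Thus every keeper and clause node holds one of its token parents.

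Call a literal true if some clause node holds its token. Each clause then has a true literal. Keepers are rivals of all clause nodes, so a switch and its negation are never both true. For the same reason, the keeper of a true ban (t,A) holds t, and then no member of A holds t.

By the clauses, there is (x,y) ∈ Ω for which the switches (∗) are true with Γ = Γ(x,y). The bans they trigger and the permanent bans are true as well. These bans exclude the members x and y of Γ from all of T_Γ. Both must therefore hold s_Γ. So they are friends, and (x,y) ∈ ψ.

The bans also exclude r_y from e, every g_i, u_{x₁} and v_{x₂}. Nor does r_y hold c_x, since it is separable from T_C. Yet it must hold a child of c_x, and the only remaining candidate is r_y itself. Hence (x,y) ∈ θ. ∎

*Side models* forbid too many arrows. They are the only models that miss a variable. Fix p ∈ C and a set A = {r¹,…,r^d} within one row of R.

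**Lemma 7.** There is a model J_{p,A} on V∖{p} with the following properties.

(a) It is explained by every D^±_θ in which some member of A is not a child of p.

(b) It is not explained by any subgraph of D⁻_{Λ²} that contains p → e and all arrows from p to A.

*Proof.* Let T_p be the set of children of p in T, so that e ∈ T_p. For (a), choose j such that r^j is not a child of p. Take the context with these edges:

- S ↔ μ_j, z_j ↔ e, and z_k ↔ μ_k for k ≠ j;
- r ↔ t, for all r ∈ R and t ∈ T_C ∪ (T∖T_p);
- z_k ↔ c, for all k and all c ∈ C∖{p};
- all pairs at level 5, except the pairs {S,z_k} and {z_k,r^k}.

We show that the resulting model on V∖{p} does not depend on θ, j or the sign, and call it J_{p,A}. The sign is irrelevant by (F4), so take D⁻_θ and project out p. This joins the children of p by bidirected edges and gives them the parents of p. By (F1), we need only compare inseparable pairs.

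Nodes at level 5 have no children, so they are never interior to an inducing path. Below level 5, the bidirected components are T_p and singletons. Call these *blocks*. The interior of an inducing path lies in one block, and an endpoint at level 5 must *touch* that block by a bidirected edge.

The two nodes of an excepted pair are not adjacent and touch no common block. In particular, r^j does not touch T_p. So the excepted pairs are exactly the separable pairs at level 5.

Every edge that depends on θ or j has an endpoint in W = R ∪ {S,z₁,…,z_d}. It thus remains to consider w ∈ W and v below level 5. Each block touched by w consists of ancestors of w. Hence v is inseparable from w iff it is a parent of w, lies in a touched block, or has a child in one. Apart from the markers, these nodes v are:

| w | Inseparable nodes below level 5 |
|---|---|
| S | s, all μ_k |
| z_k | s, μ_k, X, T_C, C∖{p}, T |
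| r ∈ R | s, s_C, X, T_C, C∖{p}, T, T_R |

The lists do not depend on θ or j, which proves (a).

For (b), suppose such a subgraph explains J_{p,A}, and project out p. By Lemma 3 and part (a) for D⁻_∅, we may add all arrows of D⁻_∅ that do not involve p. This preserves the model and the bidirected edges.

The nodes S and z_k are inseparable from s and separable from its parent Y. By Lemma 1, each holds a child of s. So S holds some μ_j. Since z_j is separable from S, it holds e. But the omitted common parent p gives e ↔ r^j, so r^j holds e too. This contradicts the separability of z_j and r^j. ∎

### 6.4 Lower bound

**Theorem 4.** log₂ h\*(n) ≥ n²/4 − O(n^{3/2} log n), even if each model misses at most one variable. Hence h\*(n) = 2^{(1/4+o(1))n²}.

*Proof.* Call θ ⊆ Ω *balanced* if, for each x and each i ≠ x₁, it contains exactly q/2 pairs (x,y) with y₁ = i. Take the family of all base models, all side models, and the models I_{Ω∖θ} for balanced θ. The system D⁺_∅ explains them all.

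Suppose D explains them all and lacks X ⇒ Y. By Lemma 5, D ⊆ D⁻_η, where η records its arrows from C to R. By Lemmas 5 and 7(b), no member of C has more than q/2 children in any row of R. So η ∩ Ω is contained in some balanced θ.

By Lemma 3, D⁻_η explains I_{Ω∖θ}, since its arrows occur in a graph of that plan. But η is disjoint from Ω∖θ, contradicting Lemma 6. The family therefore entails X ⇒ Y.

Balanced sets have equal size, so θ meets Ω∖θ′ whenever θ and θ′ are distinct balanced sets. By Lemmas 5–7, D⁻_θ is thus a witness for I_{Ω∖θ}.

The number of balanced sets is binom(q, q/2)^{q²(q−1)}, whose binary logarithm is q⁴ − O(q³ log q). Take the largest even q for which the construction fits into n nodes, and pad with isolated nodes at level 0. Then q² = n/2 − O(√n), which gives the lower bound. Theorem 3 supplies the upper bound. ∎

## 7 Identifying causal relations one model at a time

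The algorithm of Claassen and Heskes has the following form.

**Definition 4.** A *table method* for V has a fixed list of statements about the system, including all statements u ⇒ v. Its table starts empty. A step consults the table and at most one input model. It enters a listed statement that holds in every system satisfying the table and explaining the consulted model. The method is *complete* if it can enter every causal relation entailed by its input.

A step may use unlimited computation, and models may be consulted repeatedly.

**Corollary 1.** For models over the same n variables, the shortest list that admits a complete table method has length between h(n) and n! + 2n(n−1). Its length is therefore (n!)^{1−o(1)}. If each model may miss one variable, the length is at least 2^{(1/4−o(1))n²}.

*Proof.* With a list of length F, at most F steps enter something new. The models consulted in those steps already entail the conclusion. For a minimal family they must be all its members, and Theorems 2 and 4 give the lower bounds.

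For the upper bound, list the statements "u ⇒ v", "the arrow u → v is absent" and "σ is not a topological order". Define E and E_σ as in Theorem 1. First enter the absence of each arrow outside E, which takes one model per arrow.

Suppose the input entails X ⇒ Y, and let σ put Y before X. Then E_σ fails to explain some input model. By Lemma 3, so does each of its subgraphs. One step therefore excludes σ. Once all such orders are excluded, X ⇒ Y follows from the table. ∎

Allowing arbitrary logical combinations of causal statements does not help either, if each model is translated separately.

**Corollary 2.** For the families in Theorems 2 and 4, X ⇒ Y does not follow from the conjunction of all statements about the ancestor relation that individual members imply.

*Proof.* It suffices to find one ancestor relation with Y ⇒ X that is compatible with each member separately. In Theorem 2, fix σ. Then D⁻_σ explains I₀, and D⁻_σ with the request arrows added explains every I_π. In Theorem 4, D⁻_{Λ²} explains the base and main models, and D⁻_∅ explains the side models. In each case the two systems have the same ancestor relation. ∎

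## 8 Discussion

Collecting findings from one experiment at a time can be made complete for a common set of variables. In the worst case, however, the list of statements must be nearly as long as the list of all causal orders, on a logarithmic scale. If experiments may miss even one variable, the exponent becomes at least quadratic. The indispensable experiments can then number about the square root of the 2^{n(n−1)/2} possible contexts.

These are worst-case results for exact (in)dependence models, and the constructions use dense graphs. They say nothing about typical sparse systems, or about methods that also compare distributions across experiments. For a common set of variables, a factor (log n)^{O(n)} remains between our two bounds. We do not know the growth rate when all models have bounded degree.
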